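# Autoencoding with One Extra Dimension: Arbitrarily Small Error without an Embedding

Claude

*Autonomous unpublished manuscript*

**Abstract.** A closed $m$-manifold $M\subset\mathbb R^n$ can be encoded into $\mathbb R^\ell$ and decoded without loss exactly when it embeds topologically in $\mathbb R^\ell$. Kvalheim and Sontag showed that for $\ell\le m$ the worst-case reconstruction error is even bounded away from zero. We show that non-embeddability ceases to imply such a bound at the very next dimension. For every $m\ge 32$ we construct a closed, simply connected, smooth $m$-manifold that has no topological embedding in $\mathbb R^{m+1}$, yet has autoencoders through $\mathbb R^{m+1}$ with arbitrarily small error on all of $M$. If the Lipschitz constants of the encoder and decoder have product at most $\Lambda$, the optimal error for these manifolds has order exactly $1/\Lambda$.

**Keywords:** autoencoders, latent dimension, quasi-embeddings, surgery

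## 1. Introduction

The latent dimension of an autoencoder is often chosen by increasing it until the reconstruction error can be made negligible. It is tempting to conclude that the data manifold fits inside the resulting latent space. For images of a rotating wheel, which form a circle, this is correct. One latent variable forces a large error near some angle, while two give a faithful copy of the circle.

Kvalheim and Sontag [KS24, KS25] studied this reasoning for a closed $m$-manifold $M$ and latent space $\mathbb R^\ell$. Following Batson et al. [BHKR21], they note that a lossless, or *ideal*, autoencoder exists if and only if $M$ embeds in $\mathbb R^\ell$. They then ask whether approximately ideal autoencoders can exist when ideal ones do not [KS25, §2]. For mean error they can, already when $\ell=m$. For worst-case error, Theorems 1 and 2 of [KS25] say that they cannot when $\ell\le m$. The natural strengthening would replace "$\ell\le m$" by "$M$ does not embed in $\mathbb R^\ell$".

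We show that this strengthening is false at $\ell=m+1$, and we give a sharp substitute. Let $\tau$ be the reach of $M$. For our examples, the infimum $\mathcal E(\Lambda)$ of the worst-case errors of autoencoders with $\operatorname{Lip}(E)\operatorname{Lip}(D)\le\Lambda$ satisfies
$$
\frac{\tau}{1+2\Lambda}\ \le\ \mathcal E(\Lambda)\ \le\ \frac{C}{\Lambda},\tag{1}
$$
and no continuous autoencoder has error zero. The lower bound holds for every closed manifold that fails a classical cohomological test for being a hypersurface.

The question has a history in topology. A compact metric space *quasi-embeds* in $\mathbb R^\ell$ if it has maps to $\mathbb R^\ell$ with arbitrarily small fibers. An encoder with error $\varepsilon$ has fibers of diameter at most $2\varepsilon$ in $M$. Mardešić and Segal [MS67] studied whether quasi-embeddable polyhedra embed. They do when $2\ell\ge 3(m+1)$, by the work of Haefliger and Weber [Hae62, Web67]. Outside this range there are counterexamples [MS67, SS92, SSS98]; see [Sko08] for background. Those counterexamples are singular polyhedra. We know of no published one that is a closed manifold, in any codimension.

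Our construction uses several existing ideas. Confining self-intersections to small sets is the method of [SS92, SSS98]. Our source of self-intersections is a null-homotopic sphere of codimension one that bounds no disc, of the kind found by Ruberman [Rub97] and studied by Taylor [Tay98]. The cohomological test goes back to Hantzsche and Thom [Han38, Tho52]. We combine these so that different primes impose incompatible conditions on an embedding, in the spirit of Zabrodsky's mixing of homotopy types.

## 2. Limitations and capabilities

In what follows, $M\subset\mathbb R^n$ is a closed, connected, smooth submanifold of dimension $m\ge2$. An **autoencoder** consists of continuous maps $E\colon\mathbb R^n\to\mathbb R^\ell$ and $D\colon\mathbb R^\ell\to\mathbb R^n$. Its **error** is
$$
\operatorname{err}(E,D)=\max_{x\in M}\|D(E(x))-x\|,
$$
and it is **ideal** if the error is zero. The **reach** $\tau>0$ is the largest number such that every point at distance less than $\tau$ from $M$ has a unique nearest point in $M$. The nearest-point map $\operatorname{pr}$ is continuous on that set [Fed59, Thm 4.8] and smooth near $M$.

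Unless otherwise stated, $\ell=m+1$. We write $S=\mathbb R^{m+1}\cup\{\infty\}$. The letter $R$ stands for $\mathbb Z$ or for $\mathbb Z/r$ with $r$ prime, and omitted coefficients are integers. For compact polyhedra $X\subset S$ we use Alexander duality,
$$
\tilde H^i(X;R)\cong\tilde H_{m-i}(S\setminus X;R),
$$
which is natural with respect to inclusions.

### 2.1. Limitations

Say that $M$ **splits** if there are spaces $X_1,X_2$ and continuous maps $f_k\colon M\to X_k$ such that, for every $R$:

- $H^m(X_1;R)=H^m(X_2;R)=0$, and
- $H^i(M;R)=f_1^*H^i(X_1;R)+f_2^*H^i(X_2;R)$ for $0<i<m$.

The model is a hypersurface of $S$, included into the closures of its two sides. Our first theorem turns the failure to split into a quantitative bound. The proof compares two nested neighborhoods, as is common in persistent homology.

**Theorem 1.** *Assume that $\ell=m+1$ and that $M$ does not split. Then $M$ has no ideal autoencoder, and every Lipschitz autoencoder satisfies*
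$$
\operatorname{err}(E,D)\ \ge\ \frac{\tau}{1+2\operatorname{Lip}(E)\operatorname{Lip}(D)}.
$$

*Proof.* Put $\varepsilon=\operatorname{err}(E,D)$. Suppose that either $\varepsilon=0$, or $E,D$ are Lipschitz and $\varepsilon(1+2\operatorname{Lip}(E)\operatorname{Lip}(D))<\tau$. We show that $M$ splits.

On the open set $\Omega=\{y:\operatorname{dist}(D(y),M)<\tau\}$, which contains $E(M)$, define $\rho=\operatorname{pr}\circ D$. For $x\in M$ we have $\|\rho(E(x))-x\|\le2\varepsilon$. Also, $\operatorname{pr}((1-t)x+tD(E(x)))$ is a homotopy from $\mathrm{id}_M$ to $\rho\circ E|_M$.

For $y\in\Omega$, let $I_y$ be the segment from $y$ to $E(\rho(y))$. If $y=E(x)$ with $x\in M$, then $I_y\subset\Omega$. Indeed, when $\varepsilon=0$ the segment is a point. Otherwise its length is at most $2\varepsilon\operatorname{Lip}(E)$, so $D(I_y)$ lies within $\varepsilon+2\varepsilon\operatorname{Lip}(E)\operatorname{Lip}(D)<\tau$ of $x$.

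The condition $I_y\subset\Omega$ is open in $y$. We can therefore choose compact polyhedra
$$
E(M)\subset X\subset W\subset\Omega
$$
with $I_y\subset W$ for all $y\in X$. The inclusion $X\to W$ is then homotopic to $E\circ\rho|_X$, which factors through $M$. Hence $H^m(W;\mathbb Z/2)\to H^m(X;\mathbb Z/2)$ has rank at most one. Its rank is exactly one, because $\rho\circ E|_M\simeq\mathrm{id}_M$. By Alexander duality, $S\setminus W$ meets exactly two components $O_1,O_2$ of $S\setminus X$.

Let $X_k=S\setminus O_k$, and let $f_k\colon M\to X_k$ be given by $E$. Then $H^m(X_k;R)\cong\tilde H_0(O_k;R)=0$. The polyhedra $W_k=X_k\cup W$ have union $S$ and intersection $W$. For $0<i<m$, both maps in
$$
H^i(W_1;R)\oplus H^i(W_2;R)\longrightarrow H^i(W;R)\xrightarrow{\ E^*\ }H^i(M;R)
$$
are onto: the first by Mayer–Vietoris, and the second because $\rho\circ E|_M\simeq\mathrm{id}_M$. Since $E\colon M\to W_k$ factors through $X_k$, the manifold $M$ splits. ∎

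### 2.2. Capabilities of static autoencoders

We next describe a way to build autoencoders. Suppose we are given:

- a closed, connected, smooth hypersurface $Y\subset\mathbb R^{m+1}$;
- a closed smooth submanifold $V\subset\mathbb R^{m+1}$ of dimension $j$, where $2\le j<m$, that has trivial normal bundle and meets $Y$ transversally in a sphere $K\cong\mathbb S^{j-1}$.

Put $b=m-j$ and identify $K$ with the unit sphere of $\mathbb R^j$. Choose a tubular neighborhood $V\times\mathbb R^{b+1}$ that meets $Y$ exactly in $K\times\mathbb R^{b+1}$. (Use a metric in which $Y$ is totally geodesic and orthogonal to $V$.) Let
$$
Y'=Y\setminus\big(K\times\{\|w\|\le1\}\big).
$$
The result of **surgery on $Y$ along $K$** is the closed smooth manifold obtained from $Y'$ and $\mathbb R^j\times\mathbb S^b$ by the identifications
$$
(k,(1+t)y)\ \sim\ (tk,y),\qquad k\in K,\quad y\in\mathbb S^b,\quad t>0.\tag{2}
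$$

**Proposition 1.** *Assume that $M\subset \mathbb R^n$ is diffeomorphic to the result of this surgery, and that the inclusion $K\to V$ is null-homotopic. Then there are $C>0$, a compactly supported smooth map $D\colon\mathbb R^{m+1}\to\mathbb R^n$, and smooth maps $E_\lambda\colon\mathbb R^n\to\mathbb R^{m+1}$ for $0<\lambda\le1$, such that*
$$
\operatorname{err}(E_\lambda,D)\le C\lambda,\qquad \operatorname{Lip}(E_\lambda)\le C/\lambda .
$$
*Moreover, $D\circ E_\lambda$ maps $M$ into $M$ and is the identity outside a subset of $M$ of volume at most $C\lambda^j$.*

*Proof.* Identify $M$ with the result of surgery. On the compact set
$$
X=Y'\cup(V\times\mathbb S^b)\subset\mathbb R^{m+1},
$$
define $D_0\colon X\to M$ to be the identity on $Y'$ and to send $(x,y)\in V\times\mathbb S^b$ to $(0,y)\in\mathbb R^j\times\mathbb S^b$.

This map extends smoothly near every point of $X$. Away from $K\times\mathbb S^b$, the set $X$ is a smooth hypersurface and $D_0$ is smooth on it. Near $K\times\mathbb S^b$, take coordinates $(k,h)\in K\times(-1,1)$ on a bicollar of $K$ in $V$. By (2), a smooth extension is
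$$
\big((k,h),(1+t)y\big)\longmapsto(tk,y),\qquad |t|<1.
$$
A partition of unity now gives a compactly supported smooth map $D\colon\mathbb R^{m+1}\to\mathbb R^n$ extending $D_0$.

The null-homotopy provides a smooth map $\varphi\colon\mathbb R^j\to V$ with $\varphi(\xi)=\xi/\|\xi\|\in K$ for $\|\xi\|\ge1/3$. Choose a smooth function $\psi$ on $[0,\infty)$ with $0\le\psi(t)\le t$, with $\psi(t)=0$ for $t\le1/2$, and with $\psi(t)=t$ for $t\ge1$. On $\mathbb R^j\times\mathbb S^b\subset M$ set
$$
E_\lambda(\xi,y)=\Big(\varphi(\xi/\lambda),\ \big(1+\lambda\psi(\|\xi\|/\lambda)\big)y\Big)\in V\times\mathbb R^{b+1}.
$$
For $\|\xi\|\ge\lambda$ this agrees with the inclusion $Y'\to\mathbb R^{m+1}$, which we use to define $E_\lambda$ on the rest of $M$.

The value $E_\lambda(\xi,y)$ lies in $V\times\mathbb S^b$ when $\psi(\|\xi\|/\lambda)=0$, and in $Y'$ otherwise. Thus $E_\lambda(M)\subset X$, and
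$$
D(E_\lambda(\xi,y))=\Big(\lambda\psi(\|\xi\|/\lambda)\frac{\xi}{\|\xi\|},\ y\Big),
$$
read as $(0,y)$ when $\xi=0$. So the round trip moves only points with $\|\xi\|<\lambda$, and it changes $\xi$ by at most $\lambda$. This gives the error and volume bounds.

Finally, $E_\lambda|_M$ is bounded uniformly in $\lambda$, and its derivative is $O(1/\lambda)$. Extend it to $\mathbb R^n$ as $\chi\cdot(E_\lambda\circ\operatorname{pr})$, where $\chi$ is a fixed smooth cutoff supported near $M$ and equal to $1$ on $M$. The extension has Lipschitz constant $O(1/\lambda)$. ∎

Our main result is that Theorem 1 and Proposition 1 can apply to the same manifold. Its proof is given in Section 3.

**Theorem 2.** *Let $m\ge32$ or $m\in\{24,25\}$, and let $\ell=m+1$. There is a closed, simply connected, smooth $m$-manifold $M$ such that, for every smooth embedding $M\subset\mathbb R^n$:*

- *$M$ has no ideal autoencoder, or equivalently, no topological embedding in $\mathbb R^{m+1}$;*
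- *the conclusions of Proposition 1 hold for some $j\ge7$, so a single smooth decoder achieves arbitrarily small error;*
- *there is $C>0$ such that (1) holds for all $\Lambda>0$.*

**Remark 1.** The latent dimension in Theorem 2 is the least possible, since for $\ell\le m$ the error is always at least $\tau$ [KS24, Thm 2]. Some restriction on $m$ is also needed. Closed orientable surfaces embed in $\mathbb R^3$. For a nonorientable surface, error less than $\tau$ would make $H^2(M)=\mathbb Z/2$ a direct summand of $H^2(X)$ for some compact polyhedron $X\subset\mathbb R^3$. But $H^2(X)$ is free, by Alexander duality.

**Remark 2.** Theorem 2 excludes all continuous ideal autoencoders, including those arising from wild embeddings. A gap between smooth and continuous autoencoders follows from known results: the Poincaré homology sphere embeds in $\mathbb R^4$ topologically [Fre82], but not smoothly, by Rokhlin's theorem. In that example an ideal autoencoder does exist.

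### 2.3. Capabilities of dynamic autoencoders

In [KS25], approximate autoencoding of dynamics is deduced from exact autoencoding on a large subset of $M$. For our examples, the approximate statement holds on the whole manifold although the exact statement fails there.

**Corollary 1.** *Let $M$ and $D$ be as in Theorem 2. For every continuous $F\colon M\to M$, every $N\in\mathbb N$ and every $\varepsilon>0$, there are a smooth encoder $E$ and a continuous map $G\colon\mathbb R^{m+1}\to\mathbb R^{m+1}$ such that*
$$
\|D\circ G^{\circ k}\circ E(x)-F^{\circ k}(x)\|<\varepsilon\qquad\text{for all }x\in M,\ 0\le k\le N.
$$
*If $F$ is injective, no continuous maps $E',G',D'$ with latent space $\mathbb R^{m+1}$ satisfy $D'\circ G'\circ E'=F$ on $M$.*

*Proof.* Extend $F$ to a continuous map $\bar F\colon\mathbb R^n\to\mathbb R^n$, and take $E=E_\lambda$ and $G=E_\lambda\circ\bar F\circ D$. The maps $h_\lambda=D\circ E_\lambda|_M\colon M\to M$ converge uniformly to the identity as $\lambda\to0$. Hence, on $M$, the map $D\circ G^{\circ k}\circ E=h_\lambda\circ(F\circ h_\lambda)^{\circ k}$ converges uniformly to $F^{\circ k}$ for each $k$. In the last statement, $E'|_M$ would be injective and hence an embedding. ∎

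## 3. Proof of Theorem 2

We prove the theorem in the following form.

**Proposition 2.** *For $m\ge32$ or $m\in\{24,25\}$, there are $Y,V,K$ as in Section 2.2, with $j\ge7$ and $K$ null-homotopic in $V$, such that the result $M$ of surgery is simply connected and does not split.*

Theorem 2 follows from this, Theorem 1 and Proposition 1. For the upper bound in (1), take $\lambda$ proportional to $1/\Lambda$ when $\Lambda$ is large, and use constant maps for the remaining $\Lambda$.

### 3.1. Standard facts

For an odd prime $r$, let $\beta$ be the mod $r$ Bockstein and $\mathcal P^1$ the first Steenrod power, which has degree $2r-2$. The integer $s\ge3$ will be odd. Write $\Pi_r$ for the Moore space obtained by attaching an $(s+1)$-cell to $\mathbb S^s$ with degree $r$. Besides basic algebraic topology [Hat02] and general position [RS72], we use the following.

**(a)** If the reduced homology groups of a simply connected space are finite $r$-groups, then so are its homotopy groups [Ser53].

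**(b)** For an odd prime $r$ and $k\ge3$, there are elements $\alpha_1\in\pi_{k+2r-3}(\mathbb S^k)$ of order $r$, compatible with suspension, such that $\mathcal P^1$ is nonzero on the degree $k$ class of the mapping cone. For $\delta\in\{2,4\}$ and $k\ge4$, the suspended Hopf map $\mathbb S^{k+\delta-1}\to\mathbb S^k$ is detected in the same way by $\mathrm{Sq}^\delta$ [Tod62], [Hat02, §4.L].

**(c)** For a prime $r$, the Brieskorn manifold
$$
\Sigma_r=\{z\in\mathbb C^{s+2}:\ z_0^r+z_1^2+\dots+z_{s+1}^2=0,\ \|z\|=1\}
$$
is closed, $(s-1)$-connected and of dimension $2s+1$. It bounds a parallelizable manifold, and $H_s(\Sigma_r)=\mathbb Z/r$ because $s$ is odd [Mil68, §§5–9]. If $u$ generates $H^s(\Sigma_r;\mathbb Z/r)$, then $\beta u$ generates $H^{s+1}(\Sigma_r;\mathbb Z/r)$, so $u\,\beta u\neq0$ by Poincaré duality. Let $V_r$ be $\Sigma_r$ with an open disc removed. It is simply connected and its only reduced homology is $H_s=\mathbb Z/r$, so $V_r\simeq\Pi_r$.

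**(d)** Let $L\subset\mathbb S^k$ be a polyhedron of dimension at most $i$. Up to homotopy equivalence, the mapping cone of any map $\mathbb S^{i-1}\to L$ is an $i$-dimensional polyhedron in $\mathbb S^{k+i+1}$ containing $L$. Indeed, the simplicial mapping cylinder of a simplicial approximation [Hat02, §2.C] is a subcomplex of the join $L*\mathbb S^{i-1}$. One further vertex cones off its source.

**(e)** A derived regular neighborhood $U$ of a polyhedron $Q\subset S$ satisfies $U\simeq Q$, $\ U\setminus Q\simeq\partial U$, and $S\setminus Q\simeq\operatorname{cl}(S\setminus U)$ [RS72]. A homeomorphism of $S$ carries $U$ onto a smooth submanifold [Hir62].

**(f)** A closed, stably parallelizable $j$-manifold embedded in a sphere with codimension greater than $j$ has trivial normal bundle [KM63, §3].

### 3.2. Choice of degrees

We choose an odd integer $s\ge3$, odd primes $q<p$, and numbers $a\in\{0,1\}$, $\delta\in\{2,4\}$, so that
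$$
j=2s+1,\qquad e=s+2q-2,\qquad c=e-\delta,\qquad d=s+a+2p-2
$$
satisfy
$$
c+d=m,\qquad j<c,\qquad 2e<m.\tag{3}
$$

To see that this is possible, first take $(s,q,\delta)=(3,5,2)$ and $p\in\{7,11\}$. This gives $m=24,25,32,33$.

Next, if $q\ge7$, $p\ge q+4$ and $3\le s\le2q-9$, then $j<c$ and $2e<c+d$. As $s,a,\delta$ vary, the sum $c+d=2s+2p+2q-4+a-\delta$ takes every integer value in
$$
[\,2p+2q-2,\ \ 2p+6q-23\,].
$$
For $q=7$ and $p=11,13,17,19$, these intervals cover $34,\dots,57$.

Finally, list the primes from $11$ onward as $q_1<q_2<\cdots$, and take $(q,p)=(q_i,q_{i+2})$. The first interval starts at $54$. For $x\ge17$ there are at least three primes in $(x/2,x]$ [Ram19], so $q_{i+3}\le2q_i$. Therefore
$$
2q_{i+3}+2q_{i+1}-2\ \le\ 4q_i+2q_{i+2}-6\ \le\ 2q_{i+2}+6q_i-23,
$$
and no gap occurs between consecutive intervals.

With $b=m-j$, the conditions (3) give
$$
s+1<j<c<e<m-e<d<b<m-s-1.\tag{4}
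$$

### 3.3. The hypersurface

**Lemma 1.** *The sphere $S$ is the union of two compact smooth submanifolds $A,B$ meeting in their common boundary $Y$, with the following properties.*

1. *$A$, $B$ and $Y$ are simply connected.*
2. *The nonzero reduced homology groups of $A$ and $B$ are:*

| degree | $s$ | $c$ | $e$ | $m-e$ | $d$ | $m-s-1$ |
|---|---|---|---|---|---|---|
| $A$ | $\mathbb Z/p$ | | | $\mathbb Z$ | $\mathbb Z$ | $\mathbb Z/q$ |
| $B$ | $\mathbb Z/q$ | $\mathbb Z$ | $\mathbb Z$ | | | $\mathbb Z/p$ |

3. *The operation $\mathcal P^1\beta^a$ is nonzero on $H^s(A;\mathbb Z/p)$, the operation $\mathcal P^1$ is nonzero on $H^s(B;\mathbb Z/q)$, and $\mathrm{Sq}^\delta$ is nonzero on $H^c(B;\mathbb Z/2)$.*
4. *There are maps $\Pi_p\to A$ and $\Pi_q\to B$ inducing isomorphisms on $H_s$.*

*Proof.* We first build two complexes $T,T'$ that carry the operations.

The complex $T$ is $\Pi_p$ with a $d$-cell attached. If $a=0$, attach the cell by $\alpha_1\colon\mathbb S^{d-1}\to\mathbb S^s$. If $a=1$, observe that $\alpha_1\colon\mathbb S^{d-2}\to\mathbb S^s$ followed by a map of degree $p$ equals $p\alpha_1=0$. This holds because $\mathbb S^3$ is a group and $\alpha_1$ is a suspension for $s>3$. Map one hemisphere of $\mathbb S^{d-1}$ to the $(s+1)$-cell by the cone on $\alpha_1$, and the other hemisphere to $\mathbb S^s$ by a null-homotopy. Collapsing $\mathbb S^s$ turns this attaching map into $\pm\alpha_1\colon\mathbb S^{d-1}\to\mathbb S^{s+1}$. In both cases, (b) shows that $\mathcal P^1\beta^a$ is nonzero on $H^s(T;\mathbb Z/p)$.

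The complex $T'$ is $\Pi_q\vee\mathbb S^c$ with an $e$-cell attached by the sum of $\alpha_1\colon\mathbb S^{e-1}\to\mathbb S^s\subset\Pi_q$ and the Hopf map $\mathbb S^{e-1}\to\mathbb S^c$. Collapsing $\mathbb S^c$ shows that $\mathcal P^1$ is nonzero on $H^s(T';\mathbb Z/q)$. Collapsing $\Pi_q$ shows that $\mathrm{Sq}^\delta$ is nonzero on $H^c(T';\mathbb Z/2)$. By (d), we may take $T'$ to be an $e$-dimensional polyhedron containing $\mathbb S^c$.

Now apply (d) twice, to realize $\Pi_p$ in $\mathbb S^{j+1}$ and then $T$ as a $d$-dimensional polyhedron in $\mathbb S^{j+d+2}$. Since $j+d+2\le m+1$, we may assume $T\subset S$. Let $A_0$ be a derived regular neighborhood of $T$, and let $B_0=\operatorname{cl}(S\setminus A_0)$. The complex $T$ is simply connected and has codimension at least three. So $A_0$, $B_0$ and $\partial A_0$ are simply connected, by (e) and general position.

By Alexander duality, the reduced homology of $B_0$ is $\mathbb Z$ in degree $c$ and $\mathbb Z/p$ in degree $m-s-1$. A generator of $H_c(B_0)$ is the boundary $\mu\subset\partial A_0$ of a $(c+1)$-disc in $A_0$ dual to a $d$-simplex in the cone part of $T$.

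Identify $\mathbb S^c\subset T'$ with $\mu$. This identification extends to a map from $T'$ into that disc. Since $2e<m+1$, general position gives a piecewise linear embedding $T'\subset A_0$ with $T'\cap\partial A_0=\mu$. Let $B$ be a derived regular neighborhood of $B_0\cup T'$. Put $A=\operatorname{cl}(S\setminus B)\subset A_0$ and $Y=\partial B$. We verify the four properties; afterwards (e) makes the decomposition smooth.

*Property 1.* The space $B\simeq B_0\cup_\mu T'$ is simply connected by van Kampen's theorem. So is $A\simeq\operatorname{int}A_0\setminus T'$, because $T'$ has codimension at least three. The manifold $B\cap A_0$ is a regular neighborhood in $A_0$ of the simply connected polyhedron $\partial A_0\cup T'$. Deleting from it the boundary component $\partial A_0$ and the polyhedron $T'$ preserves simple connectivity. What remains is $B\setminus(B_0\cup T')\simeq Y$.

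*Property 2.* By excision, $H_*(B,T')\cong H_*(B_0,\mu)$. This is $\mathbb Z/p$ in degree $m-s-1$ and zero otherwise. Since $m-s-1>e+1$, we obtain the row for $B$, and $T'\to B$ induces isomorphisms on homology and cohomology in degrees at most $e$. Alexander duality gives the row for $A$.

*Property 3.* The statements about $B$ follow from those about $T'$. The restriction $H^d(A_0;\mathbb Z/p)\to H^d(A;\mathbb Z/p)$ is Alexander dual to the isomorphism $H_c(B_0;\mathbb Z/p)\to H_c(B;\mathbb Z/p)$. So the nonzero value of $\mathcal P^1\beta^a$ on $A_0\simeq T$ remains nonzero on $A$.

*Property 4.* For $B$, use $\Pi_q\subset T'$. For $A$, move $\Pi_p\subset T$ off $T'$ by general position, which gives a map into $\operatorname{int}A_0\setminus T'\simeq A$. Its composite with $A\subset A_0$ is an isomorphism on $H_s$. Since $H_s(A)=\mathbb Z/p$, so is the map itself. ∎

For $0<i<m$, the Mayer–Vietoris sequence gives isomorphisms induced by the inclusions:
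$$
H_i(Y)\cong H_i(A)\oplus H_i(B),\qquad H^i(Y;R)\cong H^i(A;R)\oplus H^i(B;R).\tag{5}
$$

### 3.4. The null-homotopic sphere

**Lemma 2.** *There is a closed smooth $j$-manifold $V\subset S$ with trivial normal bundle, meeting $Y$ transversally in a sphere $K\cong\mathbb S^{j-1}$, such that:*

- *$V\cap A\cong V_p$ and $V\cap B\cong V_q$;*
- *the inclusions $V\cap A\to A$ and $V\cap B\to B$ induce isomorphisms on $H_s$;*
- *$K$ is null-homotopic in $V$.*

*Proof.* Lemma 1(4) and (c) give maps $g_A\colon V_p\to A$ and $g_B\colon V_q\to B$ inducing isomorphisms on $H_s$. Identify both boundaries with $\mathbb S^{j-1}$ using the deleted discs.

In degrees at most $j$, the reduced homology of $A$ is $p$-torsion and that of $B$ is $q$-torsion. The mixed terms in the Künneth formula for $A\times B$ therefore vanish in these degrees. By (5), the map $Y\to A\times B$ is an isomorphism on $H_i$ for $i\le j$. Both spaces are simply connected, so Whitehead's theorem shows that
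$$
\pi_{j-1}(Y)\longrightarrow\pi_{j-1}(A)\times\pi_{j-1}(B)
$$
is onto. After homotopies, $g_A$ and $g_B$ thus restrict on their boundaries to the same map $\kappa\colon\mathbb S^{j-1}\to Y$.

We have $2j<m$. By general position we may take $\kappa$ to be a smooth embedding, and $g_A,g_B$ to be smooth embeddings that meet $Y$ only along their boundaries and are products in a bicollar of $Y$. Their images form a smooth submanifold $V$ transverse to $Y$. Let $K$ be the image of $\kappa$.

For suitable orientations, $V$ is the connected sum $\Sigma_p\#\Sigma_q$. It bounds a boundary connected sum of parallelizable manifolds, so it is stably parallelizable. By (f), its normal bundle is trivial.

The last claim is the argument of [Rub97, Tay98]. The class of $K$ in $\pi_{j-1}(V)$ comes from $\pi_{j-1}(V_p)$, so by (a) its order is a power of $p$. It also comes from $\pi_{j-1}(V_q)$, so its order is a power of $q$. Hence it is zero. ∎

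Place $\infty$ outside $Y\cup V$, and let $M$ be the result of surgery on $Y$ along $K$.

### 3.5. The cohomology of $M$

We write $\doteq$ for equality up to a nonzero scalar.

**Lemma 3.** *The manifold $M$ is simply connected. The spaces $H^s(M;\mathbb Z/p)$ and $H^s(M;\mathbb Z/q)$ are one-dimensional, with generators $u$ and $v$. For $i\in\{j,c,e,d\}$, the group $H^i(M)$ is infinite cyclic, and its generator $x_i$ reduces to a generator of $H^i(M;\mathbb Z/r)\cong\mathbb Z/r$ for every prime $r$. Moreover,*
$$
\begin{aligned}
\mathcal P^1\beta^a u&\doteq x_d, & u\,\beta u&\doteq x_j &&\pmod p,\\
\mathcal P^1 v&\doteq x_e, & v\,\beta v&\doteq x_j &&\pmod q,\\
\mathrm{Sq}^\delta x_c&=x_e &&&&\pmod 2.
\end{aligned}\tag{6}
$$

*Proof.* Let $\hat Y$ be $Y$ with a $j$-cell attached along $K$. The trace of the surgery is homotopy equivalent both to $\hat Y$ and to $M$ with a $(b+1)$-cell attached. Hence there is a map $M\to\hat Y$ inducing isomorphisms on $\pi_1$ and on $H^i(\,\cdot\,;R)$ for $i<b$. In particular, $M$ is simply connected. All degrees in the lemma are at most $d<b$, so it suffices to work in $\hat Y$.

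By Lemma 1(2) and (5), $H_{j-1}(Y)=H_j(Y)=0$. So $H_j(\hat Y)=\mathbb Z$, and $H_i(Y)\to H_i(\hat Y)$ is an isomorphism for $i\ne j$. Thus the nonzero reduced homology of $\hat Y$ in degrees at most $d$ is $\mathbb Z/pq$ in degree $s$ and $\mathbb Z$ in each of the distinct degrees $j,c,e,m-e,d$.

The universal coefficient theorem gives the asserted cohomology groups. It also shows that $H^i(\hat Y;R)\to H^i(Y;R)$ is an isomorphism for $i\neq j$. The three relations in the left column of (6) now follow from Lemma 1(3) and (5).

For the products, let $\hat A$ be $A$ with the same $j$-cell attached. It contains both $\hat Y$ and a copy of $\Sigma_p$, namely the union of $V\cap A$ with the cell. Each of the spaces $\Sigma_p,\hat A,\hat Y$ has $H_{j-1}=0$, and has $H_j=\mathbb Z$ generated by a cycle covering the new cell once. Therefore both inclusions
$$
\Sigma_p\longrightarrow\hat A\longleftarrow\hat Y
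$$
induce isomorphisms on $H^j(\,\cdot\,;\mathbb Z/p)$. By Lemma 2 and (5), they also induce isomorphisms on $H^s(\,\cdot\,;\mathbb Z/p)$. Since $u\,\beta u\ne0$ in $\Sigma_p$, the same holds in $\hat A$ and then in $\hat Y$. The same argument with $B$ and $q$ gives $v\,\beta v\ne0$. ∎

*Proof of Proposition 2.* It remains to show that $M$ does not split. Suppose it does, and say that a class **lies on side $k$** if it is in the image of $f_k^*$. Each side is closed under cup products, reduction of coefficients, Bocksteins and Steenrod operations. Neither side contains a nonzero class of degree $m$.

Suppose that a class of degree $i$, with $0<i<m$, lies on both sides. Every class of degree $m-i$ is a sum of one class from each side, so the given class has zero product with all of $H^{m-i}(M;R)$. By Poincaré duality it is zero if $R$ is a field, and torsion if $R=\mathbb Z$.

Consequently the two sides give a direct sum decomposition of each of the six cyclic groups generated by
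$$
x_d,\quad u,\quad x_j,\quad v,\quad x_e,\quad x_c .
$$
These groups are indecomposable, so each generator lies on exactly one side.

Any two consecutive generators in this list lie on the same side. Otherwise the corresponding relation in (6) would give a nonzero class, with field coefficients, lying on both sides. Hence $x_d$ and $x_c$ lie on the same side. Their product has degree $c+d=m$, so it is zero. But $H^c(M)$ and $H^d(M)$ are infinite cyclic, and Poincaré duality says that $x_cx_d$ generates $H^m(M)$. This contradiction proves Proposition 2, and with it Theorem 2. ∎

## 4. A concrete example

Take $s=3$, $p=7$, $q=5$, $a=0$ and $\delta=2$. Then $M$ has dimension $24$ and the latent space is $\mathbb R^{25}$. The $7$-manifold $V$ is the connected sum of the links of
$$
z_0^7+z_1^2+z_2^2+z_3^2+z_4^2\qquad\text{and}\qquad z_0^5+z_1^2+z_2^2+z_3^2+z_4^2 .
$$
The obstruction to embedding is the chain
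$$
x_{15}\ \overset{7}{\longleftrightarrow}\ u\ \overset{7}{\longleftrightarrow}\ x_7\ \overset{5}{\longleftrightarrow}\ v\ \overset{5}{\longleftrightarrow}\ x_{11}\ \overset{2}{\longleftrightarrow}\ x_9 .
$$
Each arrow is a relation modulo the indicated prime, and forces its two ends onto the same side of any embedding. Poincaré duality forces $x_{15}$ and $x_9$ onto opposite sides.

The round trip $D\circ E_\lambda$ is exact outside a tube of radius $O(\lambda)$ around a $17$-sphere in $M$. The encoder wraps each normal $7$-disc of this tube over $V$, and the decoder sends that copy of $V$ back to the center of the disc.

The two primes are visible in this wrapping. Orient $V_7$ and $V_5$ so that each has boundary $K$, and let $k_7,k_5$ be the degrees with which the disc covers them. Then $k_7+k_5=1$. Collapsing $V_5$ gives a map $\mathbb S^7\to\Sigma_7$ of degree $k_7$. It pulls $u\,\beta u$ back to zero, so $7$ divides $k_7$. Likewise $5$ divides $k_5$. Thus, counted modulo $7$ the disc passes once through $B$, while counted modulo $5$ it passes once through $A$. The self-intersections this requires only identify points of the same small disc, so they cost an error of only $O(\lambda)$.

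## 5. Conclusions and Discussion

For $\ell\le m$, the theorems of Kvalheim and Sontag give a positive lower bound on the worst-case error. We have shown that non-embeddability alone cannot extend this bound even to $\ell=m+1$. In particular, a worst-case training error that tends to zero does not certify that the data manifold embeds in the latent space.

Regularity restores a bound. For manifolds that do not split, error $\varepsilon$ requires $\operatorname{Lip}(E)\operatorname{Lip}(D)\ge(\tau/\varepsilon-1)/2$. Our examples attain this rate up to a constant, with a decoder that never changes.

We have not determined the least dimension in which such examples occur; it lies between $3$ and $24$. It would also be interesting to know whether allowing arbitrarily small error can save an unbounded number of latent dimensions, and whether Corollary 1 has an analogue for flows.
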